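# A Short Proof That Optimistic AIXI Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunehag and Hutter showed that an agent acting optimistically over a compact class of priors is asymptotically optimal, provided that every prior dominates the true environment and that, at each sufficiently late time, some prior is optimistic for it. We give an elementary proof under the same hypotheses. It consists of a one-step inequality for the optimistic value and a telescoping sum of logarithms. It needs no merging of opinions, no martingale convergence and no auxiliary environments. The same calculation bounds the expected number of errors.

**Keywords:** AIXI, Optimism, Multiple Priors, Asymptotic Optimality.

## 1 Introduction

The aim of this article is to explain, with as little machinery as possible, why an optimistic agent with many priors learns to act optimally. The AIXI agent [Hut05] maximizes expected discounted reward under a single a-priori environment, and it can fail to be asymptotically optimal [Ors10]. Sunehag and Hutter [SH12a] give the agent a compact class of a-priori environments and let it act, at every step, on the one that currently promises most. Their main result [SH12a, Theorem 4] states that dominance and eventual optimism make this agent asymptotically optimal.

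Their proof first combines the Blackwell–Dubins theorem [BD62] with compactness, so that the whole class merges with the truth on the infinite future. A lemma then splices the environments selected by the agent into a new environment and approximates it by a sequence of hybrids. One induction over the hybrids shows that the spliced environment is optimistic, and a second compares it with the truth. Joining these parts takes a further argument, since the lemma assumes closeness along the generated history while its proof averages over all continuations. The companion article [SH12b] follows the same route, and the theory is developed further in [SH15]. We know of no proof of the theorem by another route.

Here we follow a single quantity: the value that the agent promises itself minus the value that it actually has. This gap is at most a constant times the error in predicting the *next* percept, plus the discounted expected gap one step later. Only one-step errors therefore matter. Their squares have finite expected sum for each dominant prior, and compactness reduces the class to finitely many priors. Unrealized continuations need no separate treatment, because the expectation already includes them.

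Both ingredients are classical. The one-step inequality is the usual step in analyses of optimism for Markov Decision Processes; see for example [NPB20]. The bound on squared errors is due to Solomonoff [Sol78], and to Hutter for general alphabets [Hut03]. In general environments, prediction error bounds are used to obtain value convergence in [CCH21]. Kim and Lee [KL26] iterate a similar gap inequality for a different agent, in combination with Blackwell–Dubins. Finite covers give error bounds for yet another agent in [LHS13]. Our contribution is to show that the two ingredients, both proved below, suffice for the full theorem.

Section 2 describes the agent. Section 3 contains the proof, followed by an error bound and two examples.

## 2 Optimistic Agents

### 2.1 Environments and Values

We use the setting of [SH12a]. In each cycle the agent takes an action $a$ and receives a percept $e=(o,r)$, consisting of an observation and a reward $r\in[0,1]$. There are finitely many actions and percepts. A history is a string $h_t=a_1e_1\dots a_te_t$, where $h_0$ is empty. A policy $\pi$ maps histories to actions. An environment $\nu$ specifies a probability distribution $\nu(\cdot|h,a)$ on percepts for each history and action. We put
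$$\nu(h_t):=\prod_{i=1}^t\nu(e_i|h_{i-1},a_i).$$

Fix a discount factor $0\le\gamma<1$ and let $B:=1/(1-\gamma)$. The value $V^\pi_\nu(h_t)\in[0,B]$ is the expectation of $\sum_{k\ge0}\gamma^k r_{t+1+k}$ when $\pi$ is run in $\nu$ from $h_t$. We write $V^*_\nu(h):=\max_\pi V^\pi_\nu(h)$. Splitting off the first reward gives
$$V^\pi_\nu(h)=\sum_{e=(o,r)}\nu(e|h,a)\,\big[r+\gamma V^\pi_\nu(hae)\big],\qquad a=\pi(h). \tag{1}$$

The distance between two environments is
$$\tilde d(\nu,\rho):=\sup_{h,\pi}\ \sup_A\ |\nu(A|h,\pi)-\rho(A|h,\pi)|,$$
where $A$ ranges over events concerning the infinite future. Compactness always refers to $\tilde d$.

### 2.2 Optimistic Decisions

**Definition 1 (Optimistic agent).** *Let $\Xi$ be a nonempty compact class of environments. The optimistic value of a history $h$ is*
$$U(h):=\max_{\xi\in\Xi}\max_\pi V^\pi_\xi(h).$$
*At each $h$, the optimistic agent selects a maximizing pair $(\xi_h,\pi_h)$ and takes the action $\pi^\circ(h):=\pi_h(h)$. Ties are broken arbitrarily.*

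The maximum over $\Xi$ is attained because $|V^*_\nu(h)-V^*_\rho(h)|\le B\,\tilde d(\nu,\rho)$. The choice is made afresh at every history, as in the proof in [SH12a]. If $\Xi$ has one element, the agent is AIXI.

From now on all actions are taken by $\pi^\circ$, so we write $he$ for $h\,\pi^\circ(h)\,e$ and $\nu(e|h)$ for $\nu(e|h,\pi^\circ(h))$. The total variation distance between two predictions of the next percept is
$$d_h(\nu,\rho):=\tfrac12\sum_e|\nu(e|h)-\rho(e|h)|\ \le\ \tilde d(\nu,\rho).$$
Expectations and the words "almost surely" refer to running $\pi^\circ$ in the true environment $\mu$.

## 3 Asymptotic Optimality

### 3.1 The Theorem and Its Proof

The following is Theorem 4 of [SH12a]. The case of a single prior is their Theorem 3.

**Theorem 1 (Asymptotic optimality, Sunehag and Hutter 2012).** *Let $\pi^\circ$ be the optimistic agent for a compact class $\Xi$, and let $\mu$ be the true environment. Assume the following.*

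1. *(Dominance) Each $\xi\in\Xi$ has a constant $c_\xi>0$ with $\xi(h)\ge c_\xi\,\mu(h)$ for all $h$.*
2. *(Eventual optimism) Almost surely there is $T_1<\infty$ such that, for each $t\ge T_1$, some $\xi\in\Xi$ satisfies $V^*_\xi(h_t)\ge V^*_\mu(h_t)$.*

*Then, almost surely, for every $\varepsilon>0$ there is $T<\infty$ such that*
$$V^{\pi^\circ}_\mu(h_t)\ge V^*_\mu(h_t)-\varepsilon\qquad\text{for all }t\ge T.$$

The second assumption says that $U(h_t)\ge V^*_\mu(h_t)$ eventually. It is therefore enough to bound the gap
$$\Delta(h):=U(h)-V^{\pi^\circ}_\mu(h)\ \le\ B.$$
The first lemma deals with all changes of prior at once, by observing that a new choice can only raise the promised value. The second is Solomonoff's bound.

**Lemma 1 (One step of optimism).** *For every history $h$,*
$$\Delta(h)\le B\,d_h(\xi_h,\mu)+\gamma\sum_e\mu(e|h)\,\Delta(he).$$

*Proof.* Apply (1) to $U(h)=V^{\pi_h}_{\xi_h}(h)$ and use $V^{\pi_h}_{\xi_h}(he)\le U(he)$. This gives the first inequality in
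$$U(h)\le\sum_e\xi_h(e|h)\big[r+\gamma U(he)\big]\le B\,d_h(\xi_h,\mu)+\sum_e\mu(e|h)\big[r+\gamma U(he)\big].$$
The second holds because the bracket lies in $[0,B]$ and the positive parts of $\xi_h(e|h)-\mu(e|h)$ sum to $d_h(\xi_h,\mu)$. Now subtract (1) for $V^{\pi^\circ}_\mu(h)$. □

**Lemma 2 (Squared errors are summable).** *If $c>0$ and $\xi(h)\ge c\,\mu(h)$ for all $h$, then*
$$\sum_{t\ge0}\mathbb E\big[d_{h_t}(\xi,\mu)^2\big]\le\ln(1/c).$$

*Proof.* Fix $h$ with $\mu(h)>0$ and put $p_e=\mu(e|h)$, $q_e=\xi(e|h)$ and $s=\sum_e\sqrt{p_eq_e}$. By dominance, $q_e>0$ whenever $p_e>0$. We use the standard chain of inequalities [BH79]
$$d_h(\xi,\mu)^2\le\tfrac14\sum_e(\sqrt{p_e}-\sqrt{q_e})^2\sum_e(\sqrt{p_e}+\sqrt{q_e})^2=1-s^2\le-2\ln s\le\sum_{e:\,p_e>0}p_e\ln\frac{p_e}{q_e}.$$
These are, in order, Cauchy–Schwarz, $1-x\le-\ln x$, and Jensen's inequality. Taking expectations and summing, the logarithms telescope:
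$$\sum_{t<n}\mathbb E\big[d_{h_t}(\xi,\mu)^2\big]\le\sum_{t<n}\mathbb E\ln\frac{\mu(e_{t+1}|h_t)}{\xi(e_{t+1}|h_t)}=\mathbb E\ln\frac{\mu(h_n)}{\xi(h_n)}\le\ln\frac1c.$$
Let $n\to\infty$. □

*Proof of Theorem 1.* Fix $\varepsilon>0$ and put $\eta:=\varepsilon/(3B^2)$. By compactness there is a finite set $F\subseteq\Xi$ such that every member of $\Xi$ is within distance $\eta$ of a member of $F$. Let $S(h):=\sum_{\rho\in F}d_h(\rho,\mu)^2$. The triangle inequality and $x\le\eta+x^2/\eta$ give, for every $h$,
$$d_h(\xi_h,\mu)\le\eta+\max_{\rho\in F}d_h(\rho,\mu)\le2\eta+S(h)/\eta.$$
Insert this into Lemma 1 and iterate. The remainder after $n$ steps is at most $\gamma^nB$, which tends to zero. Since $2B^2\eta=2\varepsilon/3$, we obtain
$$\Delta(h_t)\le\frac{2\varepsilon}{3}+\frac B\eta\,Y_t,\qquad\text{where }\ Y_t:=\sum_{k\ge0}\gamma^k\,\mathbb E\big[S(h_{t+k})\,\big|\,h_t\big]. \tag{2}$$
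All terms of $Y_t$ are nonnegative, so sums and expectations can be exchanged. By Lemma 2,
$$\mathbb E\sum_{t\ge0}Y_t=\sum_{k\ge0}\gamma^k\sum_{t\ge0}\mathbb E\,S(h_{t+k})\le B\sum_{\rho\in F}\ln\frac1{c_\rho}<\infty. \tag{3}$$
Hence $\sum_tY_t$ is almost surely finite, and so $Y_t\to0$ almost surely. By (2) and eventual optimism, almost surely
$$V^*_\mu(h_t)-V^{\pi^\circ}_\mu(h_t)\le\Delta(h_t)\le\varepsilon\qquad\text{for all large }t.$$
Intersecting these events over $\varepsilon=1,\frac12,\frac13,\dots$ proves the theorem. □

### 3.2 An Error Bound and Examples

The proof also gives quantitative information.

**Corollary 1 (Expected number of errors).** *Assume compactness and dominance, and let $\varepsilon>0$. Let $F\subseteq\Xi$ be a finite set such that the balls of radius $\varepsilon(1-\gamma)^2/3$ around its members cover $\Xi$. Let $N$ be the number of times $t$ at which $U(h_t)\ge V^*_\mu(h_t)$ and yet $V^{\pi^\circ}_\mu(h_t)<V^*_\mu(h_t)-\varepsilon$. Then*
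$$\mathbb E N\le\frac{9}{\varepsilon^2(1-\gamma)^4}\sum_{\rho\in F}\ln\frac1{c_\rho}.$$

*Proof.* At each such time $\Delta(h_t)>\varepsilon$, so (2) gives $Y_t>B\eta^2$. Thus $N\le\sum_tY_t/(B\eta^2)$, and (3) applies. □

Apart from the existence of the agent, compactness was used only to obtain the finite set $F$. The first example shows that it cannot be dropped, even when all the dominance constants are equal.

*Example 1 (A new promise at every step).* Let $\mu$ always pay $\frac12$ for action $\alpha$ and $0$ for action $\beta$. Let $\xi_n$ agree with $\mu$, except that $\beta$ in cycle $n$ pays $1$ with probability $\frac23$ and $0$ otherwise. Every $\xi_n$ dominates $\mu$ with constant $\frac13$. The value $V^*_{\xi_n}(h_{t-1})$ is $B/2+\gamma^{n-t}/6$ for $n\ge t$ and $B/2$ for $n<t$, so every $\xi_n$ is always optimistic. With $\Xi=\{\xi_1,\xi_2,\dots\}$, the agent selects $\xi_t$ in cycle $t$ and plays $\beta$. Its value is always $0$, while the optimal value is $B/2$.

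*Example 2 (Solomonoff priors).* The motivating class in [SH12a] consists of the Solomonoff priors of finitely many universal machines. These are semimeasures, meaning that $\sum_e\xi(e|h,a)\le1$. Define their values by (1), so that missing probability earns no reward, and let $\mu$ be a computable environment in the sense of Section 2. The proof then applies with two equalities replaced by inequalities in the required direction. In Lemma 1 the positive parts sum to at most $d_h(\xi_h,\mu)$. In Lemma 2 the equality with $1-s^2$ becomes $\le$. We can take $F=\Xi$, so Theorem 1 and Corollary 1 hold without normalizing the priors.

## 4 Conclusions

We proved the optimality theorem for optimistic AIXI from a one-step inequality and Solomonoff's bound. Each hypothesis has one task. Dominance makes the squared prediction errors of a prior summable, compactness reduces the class to finitely many priors, and eventual optimism compares the promised value with the optimal one. The only limit theorem of probability needed is monotone convergence. Because the argument works with finite expected sums, it also bounds the expected number of $\varepsilon$-errors made while the class is optimistic.
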